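\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dfc}{def}

\begin{document}
\title{A non-Gaussian limit law for the approximation of the IDS of weakly diluted random hopping models}
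\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized eigenvalue counting functions approximate the integrated density of states (IDS) much as empirical distribution functions approximate a distribution. We show that in every dimension $d\ge3$ this analogy can break down at the central limit theorem. We study nearest neighbour operators on $\ZZ^d$ with bounded i.i.d.\ hopping amplitudes whose law has only small atoms, and with a small positive density of missing sites or bonds. At energy zero, on cubes of even side $L$, the normalized counting function averaged over quasi-periodic boundary conditions has an error of exact order $L^{-d/2}$. The rescaled error converges to the maximum of two distinct, jointly Gaussian variables. The same law, recentred, governs the plain restriction to the cube, and the number of sites missed by a maximum matching in Bernoulli percolation with parameter close to one. The cause is a spontaneous breaking of the sublattice symmetry by the zero modes. In dimension two the limit on cubes is always Gaussian.
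\end{abstract}

\section{Introduction}

For an ergodic random operator $H$ on $\ell^2(\ZZ^d)$ the integrated density of states is
\begin{equation}\label{eq:ids}
 N(E)=\EE\langle\delta_0,\one_{(-\infty,E]}(H)\delta_0\rangle .
\end{equation}
A simulation gives instead the number $N_L(E)$ of eigenvalues not exceeding $E$ of the restriction of $H$ to a cube of side $L$. For bounded operators of finite hopping range, percolation Hamiltonians included, $L^{-d}N_L$ converges to $N$ uniformly in the energy \cite{LMV,LV}. This can be read as a Glivenko--Cantelli theorem \cite{SSV}.

K\"amper, Schumacher, Schwarzenberger and Veseli\'c \cite{KSSV} developed the statistical point of view and derived confidence regions for the IDS of Anderson models. For $d\ge3$ these have width of order $L^{-1/2}$. The authors single out the geometric error as the obstacle to better bounds, and suggest averaging over quasi-periodic boundary conditions as in \cite{Klopp}. Confidence regions of the correct size require the limit law of the error, so two questions arise.
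\begin{itemize}
\item \emph{Does the Glivenko--Cantelli theorem for the IDS come with a central limit theorem, at least when the coefficients of the operator are i.i.d.?}
\item \emph{If a good choice of boundary conditions removes the geometric error, is the remaining error centred?}
\end{itemize}
The known results point to a positive answer to the first question. Gaussian limits hold for the counting function in dimension one \cite{Rez}, for small intervals in the localized regime \cite{GK}, and for traces of polynomials in every dimension \cite{GW}.

We show that both answers are negative for $d\ge3$. Here is the simplest instance of our results. Let each site of $\ZZ^d$ be vacant with probability $t$, independently. Give the edges between occupied sites independent weights, uniform on $[1,2]$, and let $H$ be the weighted adjacency operator. Let $N_L^{\mathrm{per}}$ be the counting function on the cube, averaged over all quasi-periodic boundary conditions.

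\begin{theorem}\label{thm:simple}
Let $d\ge3$ and let $t>0$ be sufficiently small. There are $\sigma_+,\sigma_->0$ such that, as $L\to\infty$ through even integers,
\[
 L^{d/2}\bigl(L^{-d}N_L^{\mathrm{per}}(0)-N(0)\bigr)\Longrightarrow\sigma_+\xi_1+\sigma_-|\xi_2| ,
\]
where $\xi_1,\xi_2$ are independent standard normal variables.
\end{theorem}

The limit has positive mean and positive third cumulant. Thus the error at $E=0$ has the size it would have for $L^d$ independent observations, but it is biased and not normal. In particular, no Donsker theorem with a Gaussian limit holds for this model.

\subsubsection*{Organisation of the paper}
Section \ref{s:model} introduces the model. Section \ref{s:main} states and discusses the results and outlines the proof. The deterministic part of the argument is in Section \ref{s:geo} and the probabilistic part in Section \ref{s:prob}. They are combined in Section \ref{s:proofs}. Section \ref{s:ext} treats variants, among them operators with a Bernoulli potential.

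\section{Notation, model assumptions, and basic properties}\label{s:model}

Distances are graph distances, $|x|$ is the $\ell^1$-norm, and $e_1,\dots,e_d$ are the unit vectors. The letters $C$ and $c$ denote positive constants depending only on $d$.

Each site carries the variables $\omega_x=(\chi_x,w_{x,1},\dots,w_{x,d})$. The occupation numbers $\chi_x\in\{0,1\}$ are identically distributed, and so are the bounded complex amplitudes $w_{x,j}$. All these variables are independent. The nonzero matrix elements of $H$ are among
\begin{equation}\label{eq:H}
 H(x+e_j,x)=\overline{H(x,x+e_j)}=\chi_x\chi_{x+e_j}w_{x,j}.
\end{equation}
Vacant sites are thus kept as isolated vertices. We use two assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} \textbf{Few vacancies and small atoms}: $\PP(\chi_0=0)\le\eps$, and $\PP(w_{0,1}=z)\le\eps$ for all $z\in\CC$.
\item\label{H2} \textbf{Dilution}: $t:=\max\{\PP(\chi_0=0),\PP(w_{0,1}=0)\}>0$.
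\end{enumerate}
Examples are site and bond percolation with continuously distributed weights or with random magnetic phases, and amplitudes uniform on $\{0,1,\dots,q\}$ with $q$ large.

Let $L\ge4$ be even, $\Lambda=\{0,\dots,L-1\}^d$ and $n=L^d$. We treat two boundary conditions together by placing $\Lambda$ in a torus $\TT$.
\begin{itemize}
\item In the \textbf{free} case $\TT=(\ZZ/2L\ZZ)^d$.
\item In the \textbf{periodic} case $\TT=(\ZZ/L\ZZ)^d=\Lambda$, and $w_{x,j}$ is multiplied by $e^{i\vartheta_j/L}$ for a fixed $\vartheta\in[0,2\pi)^d$.
\end{itemize}
In both cases \eqref{eq:H} defines an operator on $\TT$, and $H_\Lambda$ is its compression to $\Lambda$. We write $N_L(E)$ and $N_L^\vartheta(E)$, respectively, for the number of eigenvalues of $H_\Lambda$ not exceeding $E$. The mean of $N_L^\vartheta$ over $\vartheta$ is $N_L^{\mathrm{per}}$. By Floquet theory, $n^{-1}N_L^{\mathrm{per}}$ is the IDS of the periodic continuation of the sample.

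For $D\subset\TT$ let $\partial D$ be the set of edges of $\TT$ with exactly one end in $D$. Let $\partial_QD$ consist of those with both ends in $Q$. Let $A$ and $B$ be the sets of even and odd sites of $\Lambda$. A set $S\subset\Lambda$ is \textbf{odd} if every edge of $\partial_\Lambda S$ has its $B$-end in $S$. A \textbf{zero mode} is an element of the kernel.

The following properties will be used repeatedly.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} \textbf{Chirality}: $H_\Lambda=\left(\begin{smallmatrix}0&T^*\\T&0\end{smallmatrix}\right)$ with $T\colon\CC^A\to\CC^B$. The spaces $K_A=\ker T$ and $K_B=\ker T^*$ have the same dimension $k=k(\omega)$, and $H_\Lambda$ has $n/2+k$ nonpositive eigenvalues.
\item\label{P2} \textbf{Small influences}: As a function of one variable $\chi_x$ or $w_{x,j}$, the number $k$ varies by at most $1$. Under \ref{H1} its variance in this variable is at most $\eps$.
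\item\label{P3} \textbf{Surface tension}: If $S$ is odd, then $|S\cap B|-|S\cap A|\ge|\partial_\Lambda S|/(2d)$.
\item\label{P4} \textbf{Isoperimetry}: If $Q$ is a rectangular box with sides at most $\ell$, then
\[\min\{|Q\cap D|,|Q\setminus D|\}\le2\ell\,|\partial_QD|.\]
\end{enumerate}

\begin{proof}
\ref{P1} holds because $|A|=|B|$ and the spectrum is symmetric.

For \ref{P2}, one variable affects only one row or one column of $T$. Every minor is an affine function of a given entry. Hence the rank takes its maximal value for all but at most one value of a given amplitude. So in each variable $k$ is constant outside an event of probability at most $\eps$.

For \ref{P3}, every perfect matching $\mathcal M$ of $\Lambda$ satisfies $|S\cap B|-|S\cap A|=|\mathcal M\cap\partial_\Lambda S|$. It suffices to cover all edges by $2d$ perfect matchings. Take the edges $\{y,y+e_i\}$ with $y_i$ even, and those with $y_i$ odd. In the free case complete the latter by matchings of the two faces $y_i=0$ and $y_i=L-1$.

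For \ref{P4}, join any two points of $Q$ by adjusting their coordinates in order. Each edge is used by at most $\ell|Q|$ pairs, so $|Q\cap D|\,|Q\setminus D|\le\ell|Q|\,|\partial_QD|$.
\end{proof}

Finally we introduce counts of local zero modes. Let $\rho_r(x)=\|P\delta_x\|^2$, where $P$ projects onto the zero modes of $H$ supported within distance $r$ of $x$. This number lies in $[0,1]$ and depends only on the $\omega_y$ with $|y-x|\le r+1$. As $r\to\infty$ it increases to a limit $\rho(x)$, the diagonal element of the projection onto the closed span of the finitely supported zero modes. Define $\rho_r^\Lambda$ in the same way from $H_\Lambda$, and set
\begin{equation}\label{eq:ell}
 r_L=\lceil(\log L)^9\rceil,\qquad
 \ell_A=\sum_{x\in A}\rho^\Lambda_{r_L}(x),\qquad
 \ell_B=\sum_{x\in B}\rho^\Lambda_{r_L}(x).
\end{equation}
Comparison with the projection onto $\ker H_\Lambda$ gives $\ell_A,\ell_B\le k$. In the periodic case the phases can be gauged away on each ball, so for large $L$ the numbers $\ell_A,\ell_B$ do not depend on $\vartheta$.

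\section{Main results: The limit law of the counting function}\label{s:main}

For $d\ge3$ all limits are taken along even $L$, and $\xi_1,\xi_2$ are independent standard normal variables.

\begin{theorem}\label{thm:main}
For every $d\ge3$ there is $\eps_0>0$ such that the following holds under \ref{H1} with $\eps=\eps_0$ and \ref{H2}. The series
\begin{equation}\label{eq:sigma}
 \sigma_\pm^2=\frac14\sum_{x\in\ZZ^d}(\pm1)^{|x|}\Cov(\rho(0),\rho(x))
\end{equation}
converge absolutely and define numbers $\sigma_\pm>0$, and
\begin{align}
 n^{-1/2}\bigl(N_L^{\mathrm{per}}(0)-nN(0)\bigr)&\Longrightarrow\sigma_+\xi_1+\sigma_-|\xi_2|,\label{eq:per}\\
 n^{-1/2}\bigl(N_L(0)-\EE N_L(0)\bigr)&\Longrightarrow\sigma_+\xi_1+\sigma_-\bigl(|\xi_2|-\sqrt{2/\pi}\bigr).\label{eq:free}
\end{align}
In \eqref{eq:per} the expectations converge as well, and $N_L^{\mathrm{per}}$ may be replaced by any $N_L^\vartheta$.
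\end{theorem}

Theorem \ref{thm:simple} is a special case. The next result explains the limit law. Since $K_A$ and $K_B$ have equal dimension, the sublattice with fewer local zero modes must make up the difference with extended ones. Essentially no other extended modes occur.

\begin{theorem}\label{thm:structure}
In the setting of Theorem \ref{thm:main}, for either boundary condition and all large $L$:
\begin{enumerate}[(a)]
\item $\EE\bigl|k-\max\{\ell_A,\ell_B\}\bigr|\le C(\log L)^{9d}$.
\item Let $s$ be the sign of $\ell_B-\ell_A$. Then $\PP(s=1)$ and $\PP(s=-1)$ tend to $1/2$. For each $x\in\Lambda$, with probability at least $9/10$, the site $x$ lies in the support of a zero mode of $H_\Lambda$ if and only if $(-1)^{|x|}=s$.
\end{enumerate}
\end{theorem}

There is a purely combinatorial consequence.

\begin{corollary}\label{cor:matching}
Let $d\ge3$. Delete the sites and bonds of the cube $\Lambda$ independently with probabilities $q_s$ and $q_b$, where $0<\max\{q_s,q_b\}\le\eps_0$. Let $\nu_L$ be the size of a maximum matching of the remaining graph. Then $n^{-1/2}(\EE\nu_L-\nu_L)$ converges to a law of the form \eqref{eq:free}. Theorem \ref{thm:structure}(b) holds with ``lies in the support of a zero mode'' replaced by ``is left uncovered by some maximum matching''.
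\end{corollary}

The restriction on the dimension cannot be dropped.

\begin{proposition}\label{prop:plane}
Let $d=2$, and assume neither \ref{H1} nor \ref{H2}. For every $E$ the variable $L^{-1}(N_L(E)-\EE N_L(E))$ converges to a centred, possibly degenerate, normal law.
\end{proposition}

\begin{remark}[Consequences for confidence intervals]
The estimator $n^{-1}N_L^{\mathrm{per}}(0)$ has bias $(\sigma_-\sqrt{2/\pi}+o(1))n^{-1/2}$. The ratio of its bias to its random spread does not decrease as the cube grows. Averaging many independent samples shrinks the spread and leaves the bias. The proof also provides a remedy: in the periodic case the estimator $\frac12+\frac1{2n}(\ell_A+\ell_B)$ has error asymptotic in law to $n^{-1/2}\sigma_+\xi_1$.
\end{remark}

\subsection{Discussion of the results and their limitations}

To our knowledge, these are the first finite range operators on $\ZZ^d$ with i.i.d.\ coefficients whose counting function is shown to fluctuate on the scale $L^{d/2}$ with a non-Gaussian limit. They belong to the class for which the IDS is approximated uniformly \cite{LV}. It is known that finitely supported eigenfunctions account for the jumps of the IDS \cite{Ves,LV}. Theorem \ref{thm:structure} shows that local eigenfunctions do not account for the fluctuations of a jump.

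Bhola, Biswas, Islam and Damle \cite{BBID} observed sublattice symmetry breaking numerically for maximum matchings of the site-diluted cubic lattice. Corollary \ref{cor:matching} proves it at small dilution. Related effects are known in mean field: the kernel of a sparse random square matrix chooses between two phases \cite{CCKLR}, and \cite{GKSS} gives a combinatorial description of the rank of sparse random graphs. Those arguments use the absence of geometry. On $\ZZ^d$ one has to exclude large domains of the two phases, and this depends on the dimension.

The results concern the single energy $E=0$, and $\eps_0$ is very small. Assumption \ref{H1} excludes constant hopping. So we do not treat the unweighted adjacency operator of nearest neighbour percolation, nor the Anderson operator of \cite{KSSV}. We also do not claim the rate $L^{-d/2}$ uniformly in the energy.

\subsection{Strategy of the proofs}

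The proof follows the scheme
\[
 k\ \approx\ \max\{\ell_A,\ell_B\}=\frac{\ell_A+\ell_B}2+\frac{|\ell_A-\ell_B|}2
 \ \approx\ \EE\ell_A+\sqrt n\,\bigl(\sigma_+\xi_1+\sigma_-|\xi_2|\bigr).
\]
Both approximations rest on the fact that the support of $K_A$ has no long boundaries. Suppose that it has one, of size $m$, around a set $D$. By \ref{P3} the linear system on one side has at least $cm$ more equations than unknowns. We translate the disorder inside $D$ by one lattice step. Unless many coincidences occur along $\partial D$, this raises $k$ by at least $cm$ (Lemma \ref{lem:shift}). But the translation preserves the law of the disorder. A concentration inequality and a chaining argument then make such a gain unlikely for all $D$ at once, provided $d\ge3$ (Proposition \ref{prop:droplet}).

Several ingredients come from statistical mechanics. Ding and Zhuang \cite{DZ} introduced Peierls arguments that act on the disorder; see \cite{CZLZ} for a general version for spin systems. The unit translation is Dobrushin's device for the hard-core gas \cite{Dob}. The coarse graining is that of Fisher, Fr\"ohlich and Spencer \cite{FFS}; see also \cite{Cha}. The new step is to run such an argument for the rank of a random matrix, with supports of zero modes in the role of phases.

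Proposition \ref{prop:plane} is included only to show that the threshold is sharp. Its short proof is a variant of the Aizenman--Wehr argument \cite{AW}. See \cite{DHP} for a quantitative form of that argument, and \cite{Su} for a recent comparison of a planar functional with sums over blocks.

\section{Geometric estimates}\label{s:geo}

This section is deterministic, and $d\ge3$. Everything said about $A$ has a counterpart with $A$ and $B$ exchanged.

Let $U_A\subset A$ be the union of the supports of the elements of $K_A$. Let $S_A$ consist of $U_A$ and its lattice neighbours in $\Lambda$. Then $S_A$ is odd and $S_A\cap A=U_A$. The connected components of $S_A$ and of $\Lambda\setminus S_A$ are called \textbf{$A$-clusters}. Restricting an element of $K_A$ to a cluster gives another element of $K_A$. Therefore
\begin{equation}\label{eq:small}
 k=\ell_A\quad\text{if every component of $S_A$ has at most $r_L$ sites.}
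\end{equation}

\begin{definition}
Let $\cD(m)$ be the family of nonempty $D\subset\Lambda$ such that $|\partial D|=m$, $|D|\le|\TT|/2$, and both $D$ and $\TT\setminus D$ are connected. Let $\cD(x,m)$ consist of those containing $x$. Write $Z=Z(D)$ for the set of ends of the edges in $\partial D$. A set $D\in\cD(m)$ is an \textbf{$A$-droplet} if $|\partial_\Lambda D|\ge m/(4d+3)$ and
\begin{equation}\label{eq:droplet}
 S\cap Z=S_A\cap Z\quad\text{for one of the two sets } S\in\{D,\Lambda\setminus D\}.
\end{equation}
An $A$-cluster is \textbf{dominant} if it is not contained in any $A$-droplet.
\end{definition}

\begin{lemma}\label{lem:dominant}
At most one $A$-cluster is dominant.
\end{lemma}

\begin{proof}
Let $\cC$ be a cluster. Suppose that $\TT\setminus\cC$ has a component $\cO$ with $|\cO|\ge|\TT|/2$ and $\cO\supset\TT\setminus\Lambda$. Put $D=\TT\setminus\cO$. This set is connected and contains $\cC$, and every edge of $\partial D$ joins $\cC$ to $\cO$. Hence \eqref{eq:droplet} holds, with $S=D$ if $\cC\subset S_A$ and with $S=\Lambda\setminus D$ otherwise.

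In the periodic case $D$ is then a droplet. It remains to see that one of any two clusters $\cC,\cC'$ admits such a set $\cO$. Let $\cO$ be the component of $\TT\setminus\cC$ containing $\cC'$, and $\cO'$ the component of $\TT\setminus\cC'$ containing $\cC$. The connected set $\TT\setminus\cO$ contains $\cC$ and avoids $\cC'$, so it lies in $\cO'$. Thus $|\cO|+|\cO'|\ge|\TT|$.

In the free case $\cO$ always exists, and we must bound $|\partial_\Lambda D|$ from below. For $X\subset\Lambda$ let $\beta(X)$ be the number of edges from $X$ to $\TT\setminus\Lambda$. An axis-parallel line of $\Lambda$ with an end in $X$ either lies in $X$ or contains an edge of $\partial_\Lambda X$. So $\beta(X)\le2|\partial_\Lambda X|+2d|X|/L$. Applying this and \ref{P4} to the smaller of $D$ and $\Lambda\setminus D$ gives
\[
 \min\{\beta(D),\beta(\Lambda\setminus D)\}\le(4d+2)|\partial_\Lambda D|.
\]
We have $\beta(D)=\beta(\cC)$, and at most one cluster has $\beta(\cC)>\beta(\Lambda)/2$. For all others the minimum is $\beta(D)$, and $|\partial D|=|\partial_\Lambda D|+\beta(D)\le(4d+3)|\partial_\Lambda D|$.
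\end{proof}

We now translate the disorder. Given a second configuration $\omega'$ and any $D\subset\TT$, put
\begin{equation}\label{eq:shift}
 \omega^D_y=\begin{cases}
 \omega_{y-e_1}&\text{if }y\in D+e_1,\\
 \omega'_y&\text{if }y\in D\setminus(D+e_1),\\
 \omega_y&\text{otherwise.}\end{cases}
\end{equation}
For $S\subset\Lambda$ let $T_S\colon\CC^{S\cap A}\to\CC^{S\cap B}$ be the corresponding block of $T$. The \textbf{defect} $\dfc(D,S)$ is the rank of the restriction map $\ker T_S^*\to\CC^{S\cap B\cap Z}$. Set $c_1=1/(4d(4d+3))$.

\begin{lemma}\label{lem:shift}
Let $D\in\cD(m)$ be an $A$-droplet, and let $S$ be as in \eqref{eq:droplet}.
\begin{enumerate}[(a)]
\item Each $b\in S\cap B\cap Z$ has a neighbour in $S$ at which some element of $\ker T_S$ is nonzero.
\item For every $\omega'$ we have $k(\omega^D)\ge k(\omega)+2c_1m-\dfc(D,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:droplet}, an edge from $S$ to $\Lambda\setminus S$ leads from $S_A$ to its complement. So $S$ is odd, and all elements of $K_A$ vanish on $Z\setminus S$. It follows that
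\[
 K_A=\ker T_S\oplus W_A,
\]
where $W_A$ is the space of elements of $K_A$ supported in $\Lambda\setminus(S\cup Z)$. A site $b$ as in (a) lies in $S_A$, so it has a neighbour $a\in U_A$. If $a$ were outside $S$, it would belong to $Z\setminus S$, which is impossible. This proves (a).

Let $W_B$ be the space of elements of $\ker T_S^*$ that vanish on $Z$. All neighbours in $\Lambda$ of their supports lie in $S$, so $W_B\subset K_B$. The rank-nullity theorem for $T_S$ and \ref{P3} give
\[
 \dim W_A+\dim W_B=k+|S\cap B|-|S\cap A|-\dfc(D,S)\ge k+2c_1m-\dfc(D,S).
\]
The spaces $W_A$ and $W_B$ live on opposite sublattices. One of them, $W_{\mathrm{in}}$, is supported in $D\setminus Z$. The other, $W_{\mathrm{out}}$, is supported in $\Lambda\setminus(D\cup Z)$.

Whether $f$ is a zero mode depends only on the $\omega_y$ with $y$ in the support of $f$ or adjacent to it. For $f\in W_{\mathrm{in}}$, all these sites of $\TT$ lie in $D$. Hence $f(\cdot-e_1)$ is a zero mode of $H_\Lambda(\omega^D)$, and it is supported in $D$.

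For $f\in W_{\mathrm{out}}$, none of these sites lies in $D$. None lies in $(Z\cap\Lambda)\setminus D$ either: since $S$ is odd, that set belongs to the sublattice of $W_{\mathrm{out}}$, and $f$ vanishes on it. As $\omega^D$ and $\omega$ agree outside $D\cup Z$, the function $f$ is a zero mode of $H_\Lambda(\omega^D)$.

So $W_{\mathrm{out}}$ and the translate of $W_{\mathrm{in}}$ are spaces of zero modes for $\omega^D$ with disjoint supports on the same sublattice. Now (b) follows from \ref{P1}.
\end{proof}

The last lemma of this section is the coarse graining of \cite{FFS}, adapted to the torus.

\begin{lemma}\label{lem:coarse}
For every $m$ there is $j_*$ with $2^{j_*}\le Cm^{1/(d-1)}$ such that each $D\in\cD(x,m)$ has approximations $D=D_0,D_1,\dots,D_{j_*}=\emptyset$ with the following properties.
\begin{enumerate}[(i)]
\item $|D_j\triangle D_{j+1}|\le C2^jm$.
\item $|D|\le Cm^{d/(d-1)}$, and all $D_j$ lie within distance $Cm^2$ of $x$.
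\item As $D$ ranges over $\cD(x,m)$, the set $D_j$ takes at most $\exp(Cm(j+1)2^{-j(d-1)})$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the side of $\TT$. For $2^j\le M$, split $\{0,\dots,M-1\}$ into intervals with lengths in $[2^j,2^{j+1})$. Call their products $j$-cells. Let $D_j$ be the union of the $j$-cells in which $D$ has density greater than $1/2$. By \ref{P4} we have $|D\triangle D_j|\le C2^jm$, which gives (i).

Call two adjacent cells of $\{0,\dots,M-1\}^d$ discordant if exactly one lies in $D_j$. By \ref{P4} their union contains at least $c2^{j(d-1)}$ edges of $\partial D$. So there are at most $q_j=Cm2^{-j(d-1)}$ discordant pairs. Let $j_*$ be the first $j$ for which $q_j<1$ or there is only one cell. Then $D_{j_*}$ is $\emptyset$ or $\TT$, and $|D|\le|\TT|/2$ excludes the latter. Hence $|D|\le C2^{j_*}m$. Since $D$ is connected, (ii) follows.

Next we show that some walk from $x$ of length at most $Cm$ visits all of $Z$. Split $\partial D$ into classes by linking edges that lie in a common unit square. Each class meets each unit square in an even number of edges.

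Suppose that some class has fewer than $M^{d-1}$ edges. Then it misses a closed straight line in each of the $d$ directions. These lines and the unit squares generate the cycle space of $\TT$ modulo $2$, so the class is a cut. Both sides of $\partial D$ are connected, so $\partial D$ is a minimal cut and equals this class. Its distance from $x$ is at most $C|D|^{1/d}\le Cm$.

Otherwise there are at most $m/M^{d-1}$ classes, each within distance $dM$ of $x$. In both cases $x$ and $Z$ lie in a connected set of size at most $Cm$, which yields the walk.

The discordant pairs determine $D_j$ up to complementation. If there are $q$ of them, choose a point of $Z$ in each and list these points in the order of the walk. Their successive displacements, starting from $x$, have total length at most $Cm$. A point and one of $2d$ directions determine a pair. The number of possible $D_j$ is therefore at most
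\[
 2\sum_{q\le q_j}(2d)^q\,2^{dq}\binom{\lceil Cm\rceil+dq}{dq}\le\exp\bigl(Cq_j(j+1)\bigr)\qquad(j<j_*).\qedhere
\]
\end{proof}

\section{Probabilistic estimates}\label{s:prob}

In this section $d\ge3$ and \ref{H1} holds with $\eps$ small, depending only on $d$. No constant depends on $\vartheta$ or on the law of the disorder. Let $\cF(x,R)$ be the $\sigma$-algebra generated by the $\omega_y$ at distance greater than $R$ from $x$.

\subsection{Droplets are rare}

\begin{lemma}\label{lem:conc}
Let $\eta=2/\log(1/\eps)$. For $I\subset\TT$ let $\EE_I$ denote integration over $(\omega_y)_{y\in I}$. For all values of the other variables and all $u>0$,
\[
 \PP(|k-\EE_Ik|\ge u)\le2\exp\bigl(-cu^2/(\eta|I|)\bigr).
\]
\end{lemma}

\begin{proof}
Reveal the $(d+1)|I|$ variables one at a time. By \ref{P2} and Jensen's inequality, each martingale difference $X$ satisfies $|X|\le1$ and has conditional variance at most $\eps$. For $|\lambda|\le1/\eta$ the conditional mean of $e^{\lambda X}$ is at most
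\[
 1+\eps e^{1/\eta}\lambda^2=1+e^{-1/\eta}\lambda^2\le e^{\eta\lambda^2}.
\]
For $|\lambda|>1/\eta$ it is at most $e^{|\lambda|}\le e^{\eta\lambda^2}$. The exponential Markov inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:defect}
Fix $D\in\cD(m)$ and $S\in\{D,\Lambda\setminus D\}$, and condition on the $\omega_y$ at distance greater than $1$ from $Z$. The probability that the conclusion of Lemma \ref{lem:shift}(a) holds and $\dfc(D,S)\ge c_1m$ is at most $(C\eps^c)^m$.
\end{lemma}

\begin{proof}
On this event there is $J\subset S\cap B\cap Z$ with $|J|\ge c_1m$ such that the restriction $\ker T_S^*\to\CC^J$ is onto. This means that each row of $T_S$ indexed by $J$ is a combination of rows not indexed by $J$.

Suppose that at least half of the sites in $J$ have a vacant neighbour. Then at least $c_1m/(4d)$ of the at most $4dm$ neighbours of $Z$ are vacant. This has probability at most $2^{4dm}\eps^{c_1m/(4d)}$.

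Otherwise some $J'\subset J$ with $|J'|\ge c_1m/2$ has only occupied neighbours. There are at most $2^{2m}$ choices of $J'$, and we fix one. Condition on all variables except $\chi_b$ and the amplitudes of the edges at $b$, for $b\in J'$. This determines the common kernel $K'$ of the rows outside $J'$, and on our event $K'=\ker T_S$.

The event can then occur only if, for each $b\in J'$, some $\psi_b\in K'$ is nonzero at an occupied neighbour $a$ of $b$. Fix such vectors. The equation $(T_S\psi_b)(b)=0$ requires that $\chi_b=0$, or that the amplitude of the edge $\{a,b\}$ takes one value determined by the other amplitudes. Its probability is at most $2\eps$. Different sites $b$ involve disjoint sets of the remaining variables. The second case thus has probability at most $2^{2m}(2\eps)^{c_1m/2}$.
\end{proof}

\begin{proposition}\label{prop:droplet}
There is $C_1=C_1(d)$ such that, for all $x\in\Lambda$, $m\ge1$ and $R\ge C_1m^2$,
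\[
 \PP\bigl(\text{some }D\in\cD(x,m)\text{ is an $A$-droplet}\bigm|\cF(x,R)\bigr)\le\tfrac1{600}\exp(-m^{1/3}).
\]
The same holds for $B$-droplets. The sum of these bounds over $m$ is at most $1/100$.
\end{proposition}

\begin{proof}
Choose $C_1$ so that all sites within distance $2$ of the sets $D_j$ of Lemma \ref{lem:coarse} lie within distance $R$ of $x$. All probabilities below are conditional on $\cF(x,R)$. Let $\omega'$ be an independent copy of $\omega$. In \eqref{eq:shift} no variable is used twice, so each $\omega^{D_j}$ has the same conditional law as $\omega$.

Lemma \ref{lem:coarse}(iii) gives $|\cD(x,m)|\le e^{Cm}$. By Lemmas \ref{lem:shift}(a) and \ref{lem:defect}, a droplet with defect at least $c_1m$ exists with probability at most $(C\eps^c)^m$. Any other droplet satisfies $k(\omega^D)-k(\omega)\ge c_1m$, by Lemma \ref{lem:shift}(b). Since $\omega^\emptyset=\omega$, there is then $j<j_*$ with
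\begin{equation}\label{eq:link}
 k(\omega^{D_j})-k(\omega^{D_{j+1}})\ge\frac{c_1m}{2(j+1)^2}.
\end{equation}

Fix a pair $(D_j,D_{j+1})$. Let $I$ be the union of $D_j\triangle D_{j+1}$ and its translate by $e_1$. The two configurations in \eqref{eq:link} agree outside $I$, so $\EE_Ik$ takes the same value at both. Hence \eqref{eq:link} forces $|k-\EE_Ik|\ge c_1m/(4(j+1)^2)$ at one of them. We apply Lemma \ref{lem:conc} with $|I|\le C2^jm$ and count the pairs by Lemma \ref{lem:coarse}(iii). The probability that \eqref{eq:link} holds for some $D$ and $j$ is at most
\[
 \sum_{j<j_*}4\exp\Bigl(\frac{Cm(j+1)}{2^{j(d-1)}}-\frac{cm}{\eta\,(j+1)^4\,2^j}\Bigr).
\]
Since $d\ge3$, for small $\eta$ the second term in the exponent is at least twice the first, for every $j$. Since $2^{j_*}\le C\sqrt m$, the sum is at most $C\log(2m)\exp(-cm^{1/3}/\eta)$. The claimed bound follows for small $\eps$. Finally, $\sum_{m\ge1}\exp(-m^{1/3})\le\int_0^\infty\exp(-u^{1/3})\,du=6$.
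\end{proof}

\subsection{The two phases do not coexist}

Let $\Omega_L$ be the event that no droplet of either kind has $|\partial D|>(\log L)^4$. Take $L$ large, depending only on $d$. Then $\PP(\Omega_L^c)\le1/n$ by Proposition \ref{prop:droplet}. On $\Omega_L$ every non-dominant cluster has at most $r_L$ sites, by Lemma \ref{lem:coarse}(ii). In view of \eqref{eq:small},
\begin{equation}\label{eq:phase}
 \text{on }\Omega_L,\quad k>\ell_A\ \text{ implies that $S_A$ contains a dominant $A$-cluster,}
\end{equation}
and likewise for $B$. Let $\mathcal W$ be the event that $S_A$ contains a dominant $A$-cluster and $S_B$ contains a dominant $B$-cluster. Put $\Xi=k-\max\{\ell_A,\ell_B\}\ge0$. Then $\{\Xi>0\}\cap\Omega_L\subset\mathcal W$.

\begin{proposition}\label{prop:max}
For large $L$ we have $\PP(\mathcal W\cap\Omega_L)\le1/20$ and $\EE\,\Xi\le Cr_L^d$.
\end{proposition}

\begin{proof}
Fix neighbours $a\in A$ and $b\in B$, and let $\cF=\cF(a,r_L+1)$. We claim that
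\begin{equation}\label{eq:cond}
 \PP(\mathcal W\cap\Omega_L\mid\cF)\le1/20.
\end{equation}
On $\Omega_L$ only droplets with $C_1m^2\le r_L$ occur. By Proposition \ref{prop:droplet}, the conditional probability that $a$ lies in such an $A$-droplet, or $b$ in such a $B$-droplet, is at most $2/100$. Otherwise the clusters of $a$ and $b$ are dominant. On $\mathcal W$, Lemma \ref{lem:dominant} then gives $a\in U_A$ and $b\in U_B$.

In that situation let $z\neq0$, and let $\psi$ be in the kernel of $T+z\delta_b\delta_a^*$. Pairing with an element of $K_B$ that is nonzero at $b$ gives $\psi(a)=0$. So $\psi$ lies in a fixed proper subspace of $K_A$. Thus, if $\chi_a\chi_b=1$, every other value of the amplitude of $\{a,b\}$ gives a smaller $k$. Given the remaining variables, at most one value has this property. Hence $\PP(a\in U_A,\,b\in U_B\mid\cF)\le3\eps$, and \eqref{eq:cond} follows.

Let $\Xi_0$ be the value of $\Xi$ after all variables within distance $r_L+1$ of $a$ have been set to zero. It is $\cF$-measurable, and $|\Xi-\Xi_0|\le C_2r_L^d$ for some $C_2=C_2(d)$. The event $\mathcal B=\{\Xi_0>C_2r_L^d\}$ belongs to $\cF$ and implies $\Xi>0$. By \eqref{eq:cond},
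\[
 \PP(\mathcal B)\le\PP(\mathcal B\cap\mathcal W\cap\Omega_L)+\frac1n\le\frac{\PP(\mathcal B)}{20}+\frac1n.
\]
So $\PP(\mathcal B)\le2/n$. Since $\Xi\le n$ always and $\Xi\le2C_2r_L^d$ outside $\mathcal B$, the proof is complete.
\end{proof}

\subsection{Gaussian limits for the local zero modes}

\begin{lemma}\label{lem:local}
For all integers $r\ge1$ we have $\PP(\rho(0)\ne\rho_r(0))\le Cr^d\exp(-dr^{1/9})$.
\end{lemma}

\begin{proof}
We may assume that $r$ is large. Let $L$ be the largest even integer not exceeding $\exp(r^{1/9})$, so that $r_L\le r$. Consider the periodic case with $\vartheta=0$. Proposition \ref{prop:max} gives $\PP(\Xi=0)\ge1/2$. Translation by $e_1$ exchanges $A$ and $B$, so $\PP(k=\ell_A)\ge1/4$.

If $k=\ell_A$, then $\rho^\Lambda_{r_L}(x)$ equals the diagonal element of the projection onto $\ker H_\Lambda$ at every $x\in A$. In particular $\rho^\Lambda_r(x)=\rho^\Lambda_{2r}(x)$. Choose $c(L/r)^d$ even sites at mutual distance greater than $4r+2$. At these sites the equality fails independently, each time with probability $p=\PP(\rho_r(0)\ne\rho_{2r}(0))$. Hence $(1-p)^{c(L/r)^d}\ge1/4$, and $p\le C(r/L)^d$. Summing this bound over $r,2r,4r,\dots$ proves the lemma.
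\end{proof}

\begin{lemma}\label{lem:clt}
Let $Y_\pm=\frac12\sum_{x\in\Lambda}(\pm1)^{|x|}\rho(x)$. The series \eqref{eq:sigma} converge absolutely, $n^{-1}\Var Y_\pm\to\sigma_\pm^2$, and
\[
 n^{-1/2}(Y_+-\EE Y_+,\,Y_--\EE Y_-)\Longrightarrow(\sigma_+\xi_1,\sigma_-\xi_2).
\]
Under \ref{H2} we have $\sigma_\pm>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}, $\Cov(\rho(0),\rho(x))$ decays faster than any power of $|x|$. This gives the absolute convergence and the limits of the variances. Stationarity and the alternating sign give $n^{-1}\Cov(Y_+,Y_-)\to0$.

The field $g_i=\rho_{2^{i+1}}-\rho_{2^i}$ has range of dependence at most $C2^i$. So any sum of the $\pm g_i(x)$ over $\Lambda$ has variance at most $Cn2^{id}\PP(g_i(0)\ne0)$. Replacing $\rho$ by $\rho_{2^i}$ therefore changes the normalized vector by a quantity whose $L^2$-norm tends to zero as $i\to\infty$, uniformly in $L$. The convergence now follows from the central limit theorem for bounded, finitely dependent fields.

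It remains to prove positivity. For $x\in A$ let $\mathcal I_x$ be the event that $\chi_x=0$ or that all $2d$ amplitudes at $x$ vanish. These events are independent and have a common probability $\pi\ge t^{2d}$. Let $H^x$ be $H$ with row and column $x$ set to zero. Its law is that of $H$ conditioned on $\mathcal I_x$. Hence
\[
 \Cov(Y_\pm,\one_{\mathcal I_x})=\pi\,\EE\Delta_x,\qquad \Delta_x=Y_\pm(H^x)-Y_\pm(H).
\]
Compare the finitely supported zero modes of $H$ and $H^x$. On the even sublattice, those of $H^x$ are spanned by $\delta_x$ and by the modes of $H$ vanishing at $x$. On the odd sublattice, one equation has been dropped. So $|\Delta_x|\le2$. Moreover $\Delta_x=1$ if
\begin{equation}\label{eq:nomode}
 \rho(x;H)=0\quad\text{and}\quad\rho(y;H^x)=0\ \text{ for all neighbours $y$ of $x$.}
\end{equation}

Suppose that no $\chi_y$ or $w_{y,j}$ with $|y-x|\le r+2$ vanishes. If $f\ne0$ is supported within distance $r+1$ of $x$, then $Hf$ is nonzero at two sites at least. Indeed, look one step beyond points of the support with largest and smallest first coordinate. Hence \eqref{eq:nomode} holds with $\rho_r$ in place of $\rho$. By Lemma \ref{lem:local}, the probability that \eqref{eq:nomode} fails is at most
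\[
 Ctr^d+Ct^{-2d}r^d\exp(-dr^{1/9}).
\]
With $r=\lceil t^{-1/(2d)}\rceil$ this tends to zero as $t\to0$. Since $t\le\eps$, it is at most $1/6$ for small $\eps$, and then $\EE\Delta_x\ge1/2$. Bessel's inequality for the independent variables $\one_{\mathcal I_x}$ gives $\Var Y_\pm\ge n\pi/8$.
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

Let $\eps_0$ be small enough for all statements of Section \ref{s:prob}, and write $r=r_L$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:local},
\begin{equation}\label{eq:trunc}
 \EE\sum_{x\in\Lambda}(\rho(x)-\rho_r(x))\le Cr^d.
\end{equation}
The differences $\rho_r^\Lambda(x)-\rho_r(x)$ vanish except at $CrL^{d-1}$ sites near the faces of the cube. Each depends only on variables within distance $r+1$ of $x$, in $\ZZ^d$ or in $\TT$. So their signed sums have variance at most $Cr^{d+1}L^{d-1}=o(n)$. Thus the convergence in Lemma \ref{lem:clt} also holds for $\frac12(\ell_A\pm\ell_B)$. The normalized variables are uniformly integrable, being bounded in $L^2$ up to an error that vanishes in $L^1$.

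We turn to the means. In the periodic case, translation invariance and \eqref{eq:trunc} give
\[
 \EE\ell_A=\EE\ell_B=\tfrac n2\,\EE\rho(0)+O(r^d).
\]
In the free case, $\EE\rho_r^\Lambda(x)$ does not change when one coordinate of $x$ moves within $\{r+1,\dots,L-r-2\}$. This interval has an even number of points. In the alternating sum, therefore, only the $(2r+2)^d$ sites near the corners contribute, and $|\EE\ell_A-\EE\ell_B|\le Cr^d$.

Since $k=\frac12(\ell_A+\ell_B)+\frac12|\ell_A-\ell_B|+\Xi$, Proposition \ref{prop:max} yields in both cases
\begin{equation}\label{eq:k}
 n^{-1/2}(k-\EE\ell_A)\Longrightarrow\sigma_+\xi_1+\sigma_-|\xi_2|,
\end{equation}
with convergence of the expectations. Together with \ref{P1} this proves \eqref{eq:free}. The bound on $\EE\,\Xi$ is uniform in $\vartheta$, and $\ell_A,\ell_B$ do not depend on $\vartheta$. So \eqref{eq:k} also holds for the mean of $k$ over $\vartheta$.

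To obtain \eqref{eq:per} it remains to show that $N(0)=\frac12+\frac12\EE\rho(0)$. This is an instance of the description of jumps in \cite{Ves,LV}, and we recall the argument. Let $P_0$ project onto $\ker H$. The spectral measure of $\delta_0$ is symmetric, so \eqref{eq:ids} gives $N(0)=\frac12+\frac12\EE\|P_0\delta_0\|^2$. Clearly $\|P_0\delta_0\|^2\ge\rho(0)$. Conversely, the free operator $H_\Lambda$ maps $\one_\Lambda\ker H$ to functions supported on the faces of $\Lambda$. Hence
\[
 \Tr(\one_\Lambda P_0\one_\Lambda)\le\dim(\one_\Lambda\ker H)\le2k+CL^{d-1}.
\]
Take expectations and divide by $n$. Since $2\EE k/n\to\EE\rho(0)$ by \eqref{eq:k}, we get $\EE\|P_0\delta_0\|^2\le\EE\rho(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Part (a) is contained in Proposition \ref{prop:max}. We have just seen that $n^{-1/2}(\ell_A-\ell_B)$ converges to $2\sigma_-\xi_2$, so $\PP(s=\pm1)\to1/2$.

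Suppose that $s=1$ and that $\Omega_L\setminus\mathcal W$ occurs. Then $k\ge\ell_B>\ell_A$. By \eqref{eq:phase}, $S_A$ contains a dominant $A$-cluster, and so $S_B$ contains no dominant $B$-cluster. A site of $A$ that lies in no $A$-droplet belongs to the dominant $A$-cluster, hence to $U_A$. A site of $B$ that lies in no $B$-droplet belongs to the dominant $B$-cluster, hence not to $U_B$. The case $s=-1$ is symmetric. The assertion about $x$ therefore fails with probability at most $1/20+1/100+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matching}]
Give the retained bonds independent weights, uniform on $[1,2]$. Then \ref{H1} and \ref{H2} hold. Almost surely the rank of every submatrix of $T$ equals the size of a maximum matching of the corresponding subgraph \cite{Edm}. Thus $\nu_L=n/2-k$. A site lies in the support of a zero mode exactly when deleting its row or column does not lower the rank, that is, when some maximum matching leaves it uncovered. Now apply Theorems \ref{thm:main} and \ref{thm:structure}.
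\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
Let $Y$ be a function of the variables in a square of side $2^J$. Suppose that for every dyadic subsquare $Q$ of side $2^j$, changing the variables in $Q$ changes $Y$ by at most $C2^j$. We first show that $\Var Y\le\delta_J4^J$, where $\delta_J\to0$ does not depend on $Y$.

Write $\Var_Q$ for the variance in the variables of $Q$. Put $I_j=4^{-J}\sum_Q\EE\Var_QY$, the sum being over dyadic squares of side $2^j$. The Efron--Stein inequality gives $C^2\ge I_0\ge\dots\ge I_J=4^{-J}\Var Y$.

Fix $Q$ of side $2^{j+h}$ and the variables outside it, and set $X=2^{-j-h}(Y-\EE_QY)$. Then $|X|\le C$. Let $\Pi=\sum_{Q'}\EE[X\mid\omega_{Q'}]$, summed over the dyadic subsquares of side $2^j$. Its terms are independent, centred and bounded by $C2^{-h}$. The Hoeffding decomposition gives
\[
 \|X-\Pi\|_2^2\le\sum_{Q'}\EE\Var_{Q'}X-\Var X .
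\]
For each $\alpha>0$ there are $h$ and $\gamma>0$ such that $\Var X\ge\alpha$ implies $\|X-\Pi\|_2^2\ge\gamma$. Otherwise, by Lindeberg's theorem, a sequence of variables bounded by $C$ would converge to a nondegenerate normal law. Thus $\Var X\le\alpha+C^2\gamma^{-1}\|X-\Pi\|_2^2$. Averaging over $Q$ and the outside variables gives
\[
 I_J\le I_{j+h}\le\alpha+C^2\gamma^{-1}(I_j-I_{j+h}).
\]
Summing over $j=0,h,2h,\dots$ yields $I_J\le\alpha+C^4/(\gamma\lfloor J/h\rfloor)$. As $\alpha$ is arbitrary, the claim follows.

Now tile $\Lambda$, up to $C2^JL$ sites, by squares of side $2^J$. Let $Y$ be $N_L(E)$ minus the sum of the counting functions at $E$ of the tiles. Decoupling a square of side $2^j$ from $\Lambda$, or from its tile, is a perturbation of rank at most $C2^j$. So $Y$ satisfies the hypothesis above in the variables of each tile. The Efron--Stein inequality gives $\Var Y\le\delta_JL^2+C2^JL$.

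The counting functions of the tiles are i.i.d. Their centred sum, divided by $L$, converges to a normal law with some standard deviation $v_J$. The variance bound shows that $|v_J-v_{J'}|\le\delta_J^{1/2}+\delta_{J'}^{1/2}$. Letting $J\to\infty$ proves the proposition.
\end{proof}

\section{Extensions to other settings}\label{s:ext}

One may prefer to delete the vacant sites from the Hilbert space. This subtracts their number from $N_L(0)$. The proof of \eqref{eq:free} applies with $\rho(x)-2(1-\chi_x)$ in place of $\rho(x)$ in $Y_+$. The limit has the same $\sigma_->0$ and a new $\sigma_+\ge0$, so it is again not Gaussian.

This has a consequence for random potentials. The confidence regions of \cite{KSSV} are uniform in the single-site distribution. For $d\ge3$ no normal approximation can share this uniformity once the hopping is perturbed, however slightly. Let $H_0$ have i.i.d.\ amplitudes uniform on $[1,1+\delta]$ and no vacancies. Add the Bernoulli potential $\lambda(1-\chi_x)$, where $0<\PP(\chi_0=0)\le\eps_0$. Fix $L$ and let $\lambda\to\infty$. The eigenvalues on $\Lambda$ increase either to $+\infty$ or to those of the operator with the vacant sites deleted. So the two counting functions at $E=0$ eventually agree. Choose $\lambda_L$ such that they differ with probability at most $1/n$. Along this sequence of bounded single-site distributions the centred counting function, divided by $\sqrt n$, has the non-Gaussian limit just described.

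We expect Theorem \ref{thm:main} to hold also for ordinary quantum percolation, where all amplitudes equal $0$ or $1$, when the dilution is weak. The argument above does not cover it, because Lemma \ref{lem:defect} and Proposition \ref{prop:max} use the smallness of the atoms. Also open is the limit law of the error in the supremum norm, for which Theorem \ref{thm:main} gives a lower bound.

\end{document}
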